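# A Short Proof of the Stochastic Fundamental Lemma and Its Consequences for Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a controllable linear system, one persistently exciting record of inputs, disturbances, and outputs represents all square-integrable random trajectories of a given length. Pan, Ou, and Faulwasser proved this stochastic fundamental lemma together with an equivalence theorem for three formulations of stochastic optimal control. The theorem assumes exact finite expansions of independent uncertainties. Its data-driven part also needs observability, and its chance-constrained part needs box constraints with an exact moment reformulation. We give short proofs of both results at full strength. We do not assume the deterministic lemma of Willems et al. but obtain it from a dimension count, without annihilators or the Cayley–Hamilton theorem. The remaining work is done by a pseudoinverse and one finite-rank orthogonal projection.

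## I. INTRODUCTION

Many data-driven control methods rest on a result of Willems et al. [1]: if a controllable Linear Time-Invariant (LTI) system is excited persistently enough, the segments of one recorded trajectory span all trajectories of the same length. Pan, Ou, and Faulwasser [2] carried this over to systems with stochastic disturbances. Their main results are a stochastic fundamental lemma [2, Lemma 4] and an equivalence theorem [2, Theorem 1]. The theorem relates a stochastic Optimal Control Problem (OCP), its reformulation by Polynomial Chaos Expansions (PCE), and a version that uses data in place of a model. The proofs import the deterministic lemma and then pass through infinite series expansions.

The deterministic lemma contains much of the difficulty, and it has been proved several times. The original proof [1] counts annihilators of the behavior. The state-space proof in [3] and the quantitative proof in [4] both use the Cayley–Hamilton theorem. A constructive proof for one input is given in [5], and [6] derives an identifiability version from a general theory of Hankel ranks. Closest to our argument is van Waarde's work on online experiment design [7]. The proof of Theorem 2 there shows that a product structure in the image of a data matrix, together with a shift condition and controllability, forces full rank.

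On the stochastic side, [8] develops the expansion approach into a behavioral theory. Preciado [9] lifts the deterministic lemma, which he cites, to probability laws by means of a pseudoinverse. He also obtains an affine reduction of variance-constrained control for deterministic dynamics with a random past. The idea of improving a solution by orthogonal truncation is used in [2], where it is attributed to [10].

This paper makes three contributions.

1. We prove the deterministic lemma by showing that, for a controllable system, a nonzero rank defect of the state-input data grows strictly with the window length. We are not aware of an earlier proof of the lemma by this count.
2. We deduce the stochastic lemma in a few lines, using the same lift as [9].
3. We prove the equivalence theorem under the hypotheses of [2]. Projecting onto the uncertainties themselves, instead of onto their PCE basis, gives both inclusions between the model-based solution sets and preserves adaptedness to the state.

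No cited result is used in the proofs.

Section II fixes the setting. Section III proves the two fundamental lemmas, and Section IV states the equivalence theorem, which is proved in the appendices. Section V gives two examples, and Section VI concludes.

*Notation.* We write $\mathcal L^2$ for the square-integrable random vectors, of any fixed dimension, on a given probability space. Equalities and measurability are understood up to null sets. The mean is $\mathbb E[Z]$, and $\mathbb V[Z]$ is the vector of variances. Squares and square roots of vectors are taken componentwise. The vector $z_{[a,b]}$ stacks $z_a,\dots,z_b$. We set $\|z\|_Q^2=\frac12z^\top Qz$ and denote the Moore–Penrose inverse of $H$ by $H^\dagger$.

## II. Problem Statement & Preliminaries

### A. The Model-Based Stochastic OCP

Consider the system

$$
X_{k+1}=AX_k+BU_k+EW_k,\qquad Y_k=CX_k+DU_k, \tag{1}
$$

whose state, input, disturbance, and output have dimensions $n_x,n_u,n_w,n_y$. A *trajectory* is a finite sequence $(U,W,Y)$ in $\mathcal L^2$ that satisfies (1) with some state sequence in $\mathcal L^2$. It is *deterministic* if all these variables are constant, and we then use lower-case letters. Almost every realization of a trajectory is a deterministic trajectory.

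**Problem 1 (Stochastic OCP).** Let $X_{\rm ini},W_0,\dots,W_{N-1}\in\mathcal L^2$, $Q\succeq0$, and $R\succ0$ be given. Minimize

$$
J=\sum_{k=0}^{N-1}\mathbb E\big[\|Y_k\|_Q^2+\|U_k\|_R^2\big]
$$

over the $\mathcal L^2$ solutions $(X,U,Y)$ of (1) with $X_0=X_{\rm ini}$ such that, for $0\le k<N$, the input $U_k$ is measurable with respect to $\mathcal F_k=\sigma(X_0,\dots,X_k)$ and

$$
\mathbb P[U_k\in\mathbb U]\ge1-\varepsilon_u,\qquad \mathbb P[Y_k\in\mathbb Y]\ge1-\varepsilon_y. \tag{2}
$$

Here $\mathbb U$ and $\mathbb Y$ are closed sets. □

For computation, [2] replaces (2) by the moment constraints

$$
\mathbb E[U_k]\pm\kappa_u\sqrt{\mathbb V[U_k]}\in\mathbb U,\qquad
\mathbb E[Y_k]\pm\kappa_y\sqrt{\mathbb V[Y_k]}\in\mathbb Y, \tag{3}
$$

with constants $\kappa_u,\kappa_y\ge0$ chosen from $\varepsilon_u,\varepsilon_y$. We call the result **Problem 1′**. The reformulation is *exact* if it leaves the feasible set unchanged.

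### B. Recorded Data

Let $(u,w,y)_{[0,T-1]}$ be a recorded deterministic trajectory with unmeasured states $x_0,\dots,x_T$. For a sequence $z$ of length $T$, the Hankel matrix $\mathcal H_t(z)$ has the columns $z_{[k,k+t-1]}$, $0\le k\le T-t$. We abbreviate

$$
H_t=\begin{bmatrix}\mathcal H_t(u)\\ \mathcal H_t(w)\\ \mathcal H_t(y)\end{bmatrix}
$$

and stack all trajectories in the same order.

**Definition 1 (Persistency of excitation [1]).** A sequence $v_{[0,T-1]}$ is persistently exciting of order $s\le T$ if the rows of $\mathcal H_s(v)$ are linearly independent. □

We use controllability of $(A,[B\ E])$ only in the form that every state can be reached from the origin.

## III. Data-Driven Representations of Stochastic LTI Systems

### A. The Deterministic Lemma by a Dimension Count

**Lemma 1 (Deterministic fundamental lemma).** Let $t\ge1$. If $(A,[B\ E])$ is controllable and $(u,w)_{[0,T-1]}$ is persistently exciting of order $n_x+t$, then the column space of $H_t$ is the set of deterministic trajectories of length $t$. □

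*Proof.* Put $n=n_x$, $m=n_u+n_w$, $v=(u,w)$, and $F=[B\ E]$. For any solution of $x_{k+1}=Ax_k+Fv_k$, call

$$
(x_k,v_k,\dots,v_{k+s-1})\in\mathbb R^{n+ms}
$$

its *$s$-window* at time $k$. Let $\mathcal D_s$ be the span of the recorded $s$-windows, $0\le k\le T-s$, and let $d_s$ be its codimension. Every $(a,b_0,\dots,b_s)\in\mathcal D_{s+1}$ satisfies

$$
(a,b_0,\dots,b_{s-1})\in\mathcal D_s\quad\text{and}\quad(Aa+Fb_0,b_1,\dots,b_s)\in\mathcal D_s, \tag{4}
$$

because both conditions are linear and hold for recorded windows. In particular,

$$
\mathcal D_{s+1}\subseteq\mathcal D_s\times\mathbb R^m. \tag{5}
$$

Suppose that (5) is an equality, and consider any solution. If its $s$-window at time $k$ lies in $\mathcal D_s$, then its $(s+1)$-window lies in $\mathcal D_{s+1}$, so by (4) its $s$-window at time $k+1$ lies in $\mathcal D_s$ again. But every vector $(a,b_0,\dots,b_{s-1})$ is a window of a solution whose first window is zero: rest at the origin for $s$ steps, steer to $a$, and apply $b_0,\dots,b_{s-1}$. Hence $d_s=0$.

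Thus $d_s>0$ makes (5) strict, which means $d_{s+1}>d_s$. So $d_t\ge1$ would imply $d_{t+n}\ge n+1$. Persistency of excitation, however, gives $\dim\mathcal D_{t+n}\ge m(t+n)$, that is, $d_{t+n}\le n$. Therefore $d_t=0$.

Finally, (1) maps $t$-windows linearly onto the deterministic trajectories of length $t$, and it maps the recorded windows to the columns of $H_t$. Since the recorded windows span $\mathbb R^{n+mt}$, the claim follows. ∎

### B. The Lemma for Random Trajectories

**Lemma 2 (Stochastic fundamental lemma).**

1. Under the hypotheses of Lemma 1, $\widetilde Z=(\widetilde U,\widetilde W,\widetilde Y)_{[0,t-1]}$ is a trajectory of (1) if and only if $\widetilde Z=H_tG$ for some $\mathbb R^{T-t+1}$-valued $G\in\mathcal L^2$.
2. If $(U,W,Y)_{[0,T-1]}$ is any trajectory of (1) and $g\in\mathbb R^{T-t+1}$, then $(\mathcal H_t(U)g,\mathcal H_t(W)g,\mathcal H_t(Y)g)$ is a trajectory of (1). □

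*Proof.* If $\widetilde Z$ is a trajectory, Lemma 1 places almost every realization of it in the column space of $H_t$. Hence $G=H_t^\dagger\widetilde Z\in\mathcal L^2$ satisfies $H_tG=\widetilde Z$. Conversely, by linearity and time invariance, $H_tG$ satisfies (1) with the $\mathcal L^2$ states $\widetilde X_k=\sum_{i=0}^{T-t}x_{k+i}G_i$. For Part 2, take $\widetilde X_k=\sum_{i=0}^{T-t}X_{k+i}g_i$. ∎

This is [2, Lemma 4]. Part 2 holds without the controllability, excitation, and finite-expansion hypotheses imposed there.

### C. Discussion

The most elementary earlier proof of Lemma 1 known to us is [3]. It extends a left-kernel vector to $n_x+1$ shifted vectors and uses their linear dependence to eliminate the input blocks one at a time. It then forms a Cayley–Hamilton combination and solves a triangular system to eliminate the state block. The proof in [4] filters the data by an annihilating polynomial of $A$ and analyzes a block matrix built from Markov parameters. In return it yields quantitative bounds, which ours does not.

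We keep the estimate $d_{t+n}\le n$, which is also used in [3], and replace all the other steps by the strictness of (5). The equality case of (5) is the analogue of the product structure in [7]. There it is handled by an induction on left kernels and serves to raise the rank as samples are added at fixed depth. Here the samples are fixed, the depth varies, and sliding one window settles the equality case.

Lemma 2 uses no basis of $\mathcal L^2$. The coefficient lemma, the column-space lemma, and the two corollaries that precede it in [2] are therefore unnecessary, and no series has to be summed.

## IV. Data-Driven Stochastic Optimal Control

### A. The OCP in PCE Coefficients

Fix positive integers $L_{\rm ini}$ and $L_w$. Put $L_k=L_{\rm ini}+k(L_w-1)$ and $L=L_N$. The finite basis of [2] is a union of independent bases, one for the initial uncertainty and one for each disturbance. We need only the following of its properties.

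**Assumption 1 (Exact PCEs of the disturbances).** The random vectors $\xi_{\rm ini},\xi_0,\dots,\xi_{N-1}$ are independent. The scalar variables $\phi^0=1,\phi^1,\dots,\phi^{L-1}\in\mathcal L^2$ are nonzero and pairwise orthogonal. The variable $\phi^j$ is a function of $\xi_{\rm ini}$ if $j<L_0$, and of $\xi_k$ if $L_k\le j<L_{k+1}$. For $0\le k<N$,

$$
W_k=\mathsf w_k^0+\sum_{j=L_k}^{L_{k+1}-1}\mathsf w_k^j\phi^j. \qquad\square
$$

A random vector *has an exact PCE with $L_{\rm ini}$ terms* if it is of the form $\sum_{j<L_{\rm ini}}\mathsf z^j\phi^j$. Coefficients that do not appear in an expansion are zero. With $\gamma_j=\mathbb E[(\phi^j)^2]$, orthogonality gives, for $Z=\sum_{j<L}\mathsf z^j\phi^j$,

$$
\mathbb E[Z]=\mathsf z^0,\qquad
\mathbb V[Z]=\sum_{j=1}^{L-1}\gamma_j(\mathsf z^j)^2,\qquad
\mathbb E\|Z\|_Q^2=\sum_{j=0}^{L-1}\gamma_j\|\mathsf z^j\|_Q^2. \tag{6}
$$

**Problem 2 (OCP in PCE coefficients).** Given $X_{\rm ini}=\sum_{j<L_{\rm ini}}\mathsf x_{\rm ini}^j\phi^j$, minimize

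$$
\sum_{k=0}^{N-1}\sum_{j=0}^{L-1}\gamma_j\big(\|\mathsf y_k^j\|_Q^2+\|\mathsf u_k^j\|_R^2\big) \tag{7a}
$$

subject to the following constraints for $0\le k<N$ and $0\le j<L$:

$$
\mathsf x_{k+1}^j=A\mathsf x_k^j+B\mathsf u_k^j+E\mathsf w_k^j,\quad
\mathsf y_k^j=C\mathsf x_k^j+D\mathsf u_k^j,\quad
\mathsf x_0^j=\mathsf x_{\rm ini}^j, \tag{7b}
$$

$$
\mathsf u_k^0\pm\kappa_u\sqrt{\textstyle\sum_{i=1}^{L-1}\gamma_i(\mathsf u_k^i)^2}\in\mathbb U,\qquad
\mathsf y_k^0\pm\kappa_y\sqrt{\textstyle\sum_{i=1}^{L-1}\gamma_i(\mathsf y_k^i)^2}\in\mathbb Y, \tag{7c}
$$

$$
\mathsf u_k^j=0\quad\text{if } j\ge L_k. \tag{7d}
$$

□

### B. The Data-Driven OCP

Without a model, a past trajectory takes the place of the initial state. For observable $(A,C)$, the *lag* is the least $l$ such that $C,CA,\dots,CA^{l-1}$ have no common nonzero kernel vector.

**Assumption 2 (Exact PCE of the past).** The pair $(A,C)$ is observable, and $T_{\rm ini}$ is at least its lag. A trajectory $Z_{\rm p}=(U,W,Y)_{[-T_{\rm ini},-1]}$ of (1) is given, and $Z_{\rm p}=\sum_{j<L_{\rm ini}}\mathsf z_{\rm p}^j\phi^j$. □

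**Problem 3 (Data-driven OCP).** Minimize (7a) over $\mathsf u^j,\mathsf y^j,\mathsf g^j$, $0\le j<L$, subject to (7c), (7d), and

$$
H_{T_{\rm ini}+N}\,\mathsf g^j=(\mathsf u,\mathsf w,\mathsf y)^j_{[-T_{\rm ini},N-1]},\qquad
(\mathsf u,\mathsf w,\mathsf y)^j_{[-T_{\rm ini},-1]}=\mathsf z_{\rm p}^j. \tag{8}
$$

□

### C. Equivalence of the OCPs

Let $\mathcal S_1$ and $\mathcal S_1'$ be the sets of optimal $(U,Y)_{[0,N-1]}$ in Problems 1 and 1′. Let $\mathcal S_2$ and $\mathcal S_3$ be the sets of optimal coefficient families $(\mathsf u,\mathsf y)^j_{[0,N-1]}$, $0\le j<L$, in Problems 2 and 3. These sets may be empty. Let $\Psi$ send a family $(\mathsf z^j)_{j<L}$ to $\sum_{j<L}\mathsf z^j\phi^j$.

**Theorem 1 (Equivalence of stochastic OCPs).** Let Assumption 1 hold.

(i) Suppose that Assumption 2 holds, $(A,[B\ E])$ is controllable, and $(u,w)_{[0,T-1]}$ is persistently exciting of order $n_x+N+T_{\rm ini}$. Then the state $X_{\rm ini}$ that $Z_{\rm p}$ reaches at time $0$ has an exact PCE with $L_{\rm ini}$ terms, and for this initial state $\mathcal S_2=\mathcal S_3$.

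(ii) Suppose that $\mathbb U$ and $\mathbb Y$ are boxes, possibly unbounded. For every $X_{\rm ini}$ that has an exact PCE with $L_{\rm ini}$ terms, $\mathcal S_1'=\Psi(\mathcal S_2)$. In particular, if the reformulation of (2) as (3) is exact, then $\mathcal S_1=\Psi(\mathcal S_2)$. □

Appendices A and B prove the two parts, which together contain [2, Theorem 1].

**Remark 1 (Form of the minimizers).** Under the hypotheses of Part (ii), Appendix B also shows that every optimal input $U_k$ of Problem 1′ is an affine function of $X_0,\dots,X_k$. Moreover, the minimizers stay the same if $U_k$ may depend on all of $\xi_{\rm ini},\xi_0,\dots,\xi_{k-1}$. □

## V. Examples

The examples below are not needed for the proofs. The first explains our choice of projection, and the second clarifies the exactness hypothesis. In both, $\xi=\xi_{\rm ini}$ is a standard Gaussian variable.

### A. Truncation Can Destroy Adaptedness

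Take the initial basis $1,\xi,\xi^2-1$ and $X_{\rm ini}=\xi^2+\xi$. The input $U_0=X_{\rm ini}^2$ is $\mathcal F_0$-measurable. Its truncation to this basis is

$$
7\xi^2+6\xi-3=7X_{\rm ini}-\xi-3.
$$

This is not a function of $X_{\rm ini}$, since $\xi$ and $-1-\xi$ give the same initial state. An argument by PCE truncation, as in [2], therefore needs an additional step to remain in the feasible set. The projection in Appendix B avoids this difficulty.

### B. Gaussian Uncertainty Does Not Imply Exactness

Let $N=1$, $X_{\rm ini}=\xi$, and $Y_0=\xi+U_0$, with initial basis $1,\xi$. Choose $Q=0$, $R=1$, $\mathbb U=\mathbb R$, $\mathbb Y=(-\infty,0]$, and $0<\varepsilon_y<1/2$. Let $\kappa_y$ be the standard normal $(1-\varepsilon_y)$-quantile, so that (2) and (3) agree for all inputs that are affine in $\xi$.

Problem 2 has a nonempty closed feasible set and a cost that is coercive in the input, so it has a minimizer. The corresponding affine input $U_0$ is nonzero almost surely, because the zero input is infeasible. Setting $U_0$ to zero on $\{\xi\le0\}$ preserves (2) and strictly lowers the cost. Hence $\mathcal S_1\ne\Psi(\mathcal S_2)$. The exactness hypothesis therefore cannot be weakened to exactness on Gaussian trajectories.

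## VI. Conclusions and Outlook

We have proved the stochastic fundamental lemma and the equivalence theorem of [2], under their original hypotheses, from elementary linear algebra and probability. The main simplification concerns the deterministic lemma: controllability makes a nonzero rank defect grow with the window length, while persistency of excitation bounds it by the state dimension. As in [2], the recorded data are exact and include the disturbances. We leave open whether the dimension count has a quantitative version for noisy data.

## Appendices

### A. Proof of Theorem 1(i)

Consider a deterministic trajectory $z_{\rm p}$ on $[-T_{\rm ini},-1]$. If $z_{\rm p}=0$, then $CA^ix_{-T_{\rm ini}}=0$ for $0\le i<T_{\rm ini}$. Assumption 2 gives $x_{-T_{\rm ini}}=0$, and hence $x_0=0$. By linearity, there is a matrix $K$ such that $x_0=Kz_{\rm p}$ for every deterministic trajectory on this interval.

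Applied to realizations, this gives

$$
X_{\rm ini}=KZ_{\rm p}=\sum_{j<L_{\rm ini}}(K\mathsf z_{\rm p}^j)\phi^j.
$$

So $X_{\rm ini}$ has the claimed PCE, and $\mathsf x_{\rm ini}^j=K\mathsf z_{\rm p}^j$ for all $j<L$. Applying $Z\mapsto\mathbb E[Z\phi^j]/\gamma_j$ to (1) shows that each $\mathsf z_{\rm p}^j$ is a deterministic trajectory. Its state at time $0$ is necessarily $\mathsf x_{\rm ini}^j$.

By Lemma 1, (8) can be solved for $\mathsf g^j$ exactly when $\mathsf z_{\rm p}^j$ followed by $(\mathsf u,\mathsf w,\mathsf y)^j_{[0,N-1]}$ is a deterministic trajectory. This holds exactly when the second piece is a trajectory from $\mathsf x_{\rm ini}^j$, which is (7b). The cost and the remaining constraints of Problems 2 and 3 coincide, so $\mathcal S_2=\mathcal S_3$. ∎

### B. Proof of Theorem 1(ii)

We place both feasible sets inside a larger one. Put $\mathcal G_k=\sigma(\xi_{\rm ini},\xi_0,\dots,\xi_{k-1})$. Let $\mathcal C$ be the set of $\mathcal L^2$ solutions $\Theta=(X,U,Y)$ of (1), for the given $X_{\rm ini}$ and $W$, that satisfy (3) and have $\mathcal G_k$-measurable inputs $U_k$. It has two relevant subsets.

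- Let $\mathcal C_1$ be the feasible set of Problem 1′. For its elements, induction in (1) gives $\mathcal F_k\subseteq\mathcal G_k$. Hence $\mathcal C_1\subseteq\mathcal C$.
- Let $\mathcal C_2$ consist of those $\Theta\in\mathcal C$ for which the components of each $U_k$ lie in $\operatorname{span}\{\phi^j:j<L_k\}$. By (1), the components of $X$ and $Y$ then lie in $\operatorname{span}\{\phi^j:j<L\}$. Comparing coefficients and using (6) shows that $\Psi$ is a cost-preserving bijection from the feasible set of Problem 2 onto $\mathcal C_2$.

Let $\mathcal V_k$ be the span of $1$ and the components of $X_{\rm ini},EW_0,\dots,EW_{k-1}$. Let $P$ be the orthogonal projection onto the finite-dimensional space $\mathcal V_N$, applied componentwise.

**Lemma 3 (One projection for both problems).** Under the hypotheses of Theorem 1(ii), every $\Theta\in\mathcal C$ satisfies $P\Theta\in\mathcal C_1\cap\mathcal C_2$. Moreover, $J(P\Theta)<J(\Theta)$ unless $P\Theta=\Theta$. □

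*Proof.* Write $P\Theta=(\bar X,\bar U,\bar Y)$.

*Dynamics and constraints.* The map $P$ commutes with constant matrices and fixes $X_{\rm ini}$ and each $EW_k$. So $P\Theta$ solves (1) with the same initial state and disturbances. Since $1\in\mathcal V_N$, the projection preserves means and does not increase variances. For boxes, it therefore preserves (3).

*Causality.* The space $\mathcal V_N$ is spanned by $\mathcal V_k$ and the centered components of $EW_i$, $k\le i<N$. The latter are independent of $\mathcal G_k$, hence orthogonal to both $\mathcal V_k$ and the components of $U_k$. It follows that the components of $\bar U_k$ lie in $\mathcal V_k$. As $\mathcal V_k\subseteq\operatorname{span}\{\phi^j:j<L_k\}$, we obtain $P\Theta\in\mathcal C_2$.

Furthermore, every element of $\mathcal V_k$ is an affine function of $\bar X_0,\dots,\bar X_k$. This is clear for $k=0$, and it passes from $k$ to $k+1$ because

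$$
EW_k=\bar X_{k+1}-A\bar X_k-B\bar U_k.
$$

(This is the familiar conversion of disturbance feedback into state feedback, cf. [11].) Hence $P\Theta\in\mathcal C_1$.

*Cost.* Orthogonality gives

$$
J(\Theta)-J(P\Theta)=\sum_{k=0}^{N-1}\mathbb E\big[\|Y_k-\bar Y_k\|_Q^2+\|U_k-\bar U_k\|_R^2\big].
$$

Since $Q\succeq0$ and $R\succ0$, this is positive unless $U=\bar U$. In that case (1) gives $\Theta=P\Theta$. ∎

Now let $i\in\{1,2\}$. If $\Theta^\star$ minimizes $J$ on $\mathcal C$, Lemma 3 forces $\Theta^\star=P\Theta^\star\in\mathcal C_i$, so $\Theta^\star$ minimizes $J$ on $\mathcal C_i$. Conversely, if $\Theta^\star$ minimizes $J$ on $\mathcal C_i$, then

$$
J(\Theta^\star)\le J(P\Theta)\le J(\Theta)\qquad\text{for all }\Theta\in\mathcal C.
$$

Thus $J$ has the same minimizers on $\mathcal C_1$, $\mathcal C$, and $\mathcal C_2$, which proves $\mathcal S_1'=\Psi(\mathcal S_2)$. If the reformulation is exact, then $\mathcal S_1=\mathcal S_1'$. ∎
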